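# Optimal designs for discrete choice models with many alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic form of locally $D$-optimal approximate designs for the multinomial logit model with $m\to\infty$ unstructured alternatives and choice sets of any fixed size $k$. The log-utilities are assumed to follow a continuous positive density on a compact interval, for example as an independent sample. Optimal designs compare alternatives whose log-utilities differ by an amount of order $m^{-1/3}$. The frequencies with which pairs occur together converge in total variation to a kernel that, up to a local change of scale, depends only on $k$. This kernel has the shape $(1-|z|^3)_+$ if and only if $k\le 8$. We also find the optimal logarithmic determinant up to $o(m^{1/3})$, a construction that attains it to this precision, and the limiting variances of contrasts. It follows that $D$-optimal designs need at least order $m^{5/3}$ choice sets and that their $E$-efficiency has order $m^{-2/3}$.

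## 1. Introduction

The multinomial logit model of McFadden (1974) is the standard tool for learning preferences from observed choices. A respondent sees a choice set of $k$ out of $m$ alternatives and picks alternative $u$ with probability proportional to its utility $\pi_u=e^{\beta_u}$. We treat the alternatives as unstructured, so that each has its own parameter. The case $k=2$ is the Bradley–Terry model. A design prescribes how often each choice set is shown. It is locally $D$-optimal when it maximizes the determinant of the information matrix at a given parameter.

For equal utilities this is the classical problem of block designs, and it is optimal to let all pairs occur equally often. For unequal utilities, Huber and Zwerina (1996) recommend choice sets whose members have similar utilities. This advice competes with the need to connect all alternatives, and little is known about the optimal compromise. Graßhoff and Schwabe (2008) and Kahle et al. (2021) study paired comparisons with three and four alternatives, and saturated designs. Röttger et al. (2022) express the problem for general $k$ through graph Laplacians. They obtain a dual problem in $\binom m2$ variables, a numerical algorithm, and rational formulas for paired comparison designs with decomposable support. Lee and Oh (2026) consider the computation of designs for alternatives with features. None of these works describes the optimal design for large $m$ and unequal utilities.

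In this paper we give such a description for every fixed $k$. Suppose that the log-utilities follow a continuous positive density $\rho$ on a compact interval, in the sense of Assumption 2. Our main result is that the frequencies with which pairs occur together in an optimal design converge, after rescaling, to the solution of a convex problem on the real line (Theorem 5). For $2\le k\le8$ we solve this problem explicitly (Theorem 7). In the limit, and in the sense of total variation, the companions $v$ of an alternative $u$ are then chosen with frequency proportional to

$$\Big(1-\frac{m\,\rho(\beta_u)}{6k}\,|\beta_u-\beta_v|^3\Big)_+ . \tag{1}$$

For every $k\ge9$ the limit has a different shape. Under the same assumption we obtain two further results.

1. Compared with equal utilities, the optimal logarithmic determinant is smaller by $(e_k+o(1))(m/k)^{1/3}\int\rho^{1/3}$. Here $e_k=6^{2/3}/3\approx1.10$ for $k\le8$, and $6^{2/3}/3<e_k<1.14$ for $k\ge9$. Algorithm 1 approaches this value without solving a problem in $\binom mk$ variables.
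2. Under an optimal design, the covariance of the estimated log-utilities is, on large scales, that of a Brownian motion with an explicit time change (Theorem 6). Smooth contrasts have variances that exceed those under the complete design by a factor of order $m^{2/3}$.

The case $k\ge3$ has two difficulties that paired comparisons do not have. The optimality conditions bound only weighted sums of variances over whole choice sets, so they give no direct control of a single pair. Moreover, not every Laplacian is an information matrix. In the limit, the second restriction asks whether a given law is that of the difference of two members of an exchangeable $k$-tuple. This is the source of the threshold between eight and nine.

Our starting point is the Laplacian formulation of Röttger et al. (2022), and several other ingredients are classical. The limit of the determinant is of Szegő type (Grenander and Szegő, 1958), and we find the minimizer by a Wiener–Hopf factorization. Prescribing a difference law is a realizability problem like those in Kuna et al. (2007), where the Fourier obstruction that we use is standard. Our solution perturbs a product density in the manner of Johnson and Kotz (1975). The proof of Theorem 6 uses the truncation method of Maz'ya (2011). The exponent $1/3$ also occurs in one-dimensional quadratically regularized transport (Zhang et al., 2023; Wiesel and Xu, 2024), which has a different objective and no constraint from choice sets.

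All our main results are asymptotic, with $k$ fixed and bounded log-utilities. They concern weights rather than exact supports, so they do not decide the decomposability conjecture of Röttger et al. (2022). The proofs are in the appendix.

## 2. Preliminaries

### 2.1. Model and information matrix

Let $2\le k<m$. In a choice set $C\subset[m]$ of size $k$, alternative $u\in C$ is chosen with probability $p_u=\pi_u/\sum_{v\in C}\pi_v$. The information matrix $M(C)$ for $\beta$ is the $m\times m$ Laplacian with weight $p_up_v$ on each edge $uv$ in $C$.

A design $\xi=(w_C)$ is a probability vector on the choice sets, and $M(\xi)=\sum_Cw_CM(C)$. The *complete design* has equal weights. The *concurrences* of $\xi$ are
$$\lambda_{uv}=\frac1{k(k-1)}\sum_{C\ni u,v}w_C,\qquad u\ne v.$$
They form the law of an ordered pair of distinct members of a random choice set.

### 2.2. Optimal designs

For a Laplacian $M$ of size $n$, let $\operatorname{Det}M$ be the product of its $n-1$ largest eigenvalues and let $M^+$ be its pseudoinverse. By the matrix tree theorem, $\operatorname{Det}M$ is $n$ times any principal minor of order $n-1$. Thus $\xi^*$ is locally $D$-optimal when it maximizes $\operatorname{Det}M(\xi)$. By the equivalence theorem (Silvey, 1980), such a design satisfies
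$$\operatorname{tr}\big(M(C)M(\xi^*)^+\big)\le m-1\quad\text{for all }C. \tag{2}$$
For a contrast $a\perp\mathbf1$, the number $a^TM(\xi)^+a$ is the large-sample variance of the estimate of $a^T\beta$, normalized by the sample size.

### 2.3. Graph Laplacians and the deficit

For nonnegative weights $w_C$ with arbitrary sum, put
$$L=\frac k{k-1}\sum_Cw_CM(C),\qquad P=I-L,\qquad \mathcal D(L)=\sum_Cw_C-(m-1)-\log\operatorname{Det}L .$$
We call $\mathcal D(L)$ the *deficit*. The rows of $P$ sum to one, but its diagonal can be negative.

To a design $\xi$ we attach $L(\xi)=\frac{k(m-1)}{k-1}M(\xi)$ and $\mathcal D(\xi)=-\log\operatorname{Det}L(\xi)$. For $t>0$ we have $\mathcal D(tL(\xi))=\mathcal D(\xi)+(m-1)(t-1-\log t)$. Hence normalizing the weights never increases the deficit, and $D$-optimal designs minimize it.

Define
$$\omega(x)=-\log(1-x)-x,\qquad \gamma_{uv}=4\sinh^2\frac{\beta_u-\beta_v}2 .$$
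The function $\omega$ is convex and nonnegative on $(-\infty,1)$, and we set $\omega(1)=\infty$. We write $\operatorname{tr}'$ for the trace on $\mathbf 1^\perp$.

**Lemma 1.** *The deficit is a convex function of $L$, and*
$$\mathcal D(L)=\operatorname{tr}'\omega(P)+\mathcal T,\qquad \mathcal T=\frac1{2k}\sum_{u\ne v}P_{uv}\gamma_{uv}.$$

The first term rewards spreading each alternative over many companions, and the second rewards utility balance. Both vanish for the complete design at equal utilities. So $\mathcal D(\xi)$ is the loss of logarithmic determinant relative to the optimum at equal utilities.

### 2.4. Many alternatives

From now on $k$ is fixed and $m\to\infty$. We label the alternatives so that $\beta_1\le\dots\le\beta_m$.

**Assumption 2.** There is a continuous, strictly positive probability density $\rho$ on a compact interval, with quantile function $G$, such that
$$\max_u|\beta_u-G(u/m)|=o(m^{-1/3}).$$

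By the Dvoretzky–Kiefer–Wolfowitz inequality, this holds almost surely for an ordered independent sample from $\rho$. We use the scales
$$N=\lceil m^{2/3}\rceil,\qquad h=N/m,\qquad \ell(s)=\big(k\,\rho(G(s))^2\big)^{1/3}.$$
Then $Nh^2\to1$, $mh^3\to1$ and $G'(s)^2=k/\ell(s)^3$. For every fixed $K$,
$$\frac{\beta_v-\beta_u}h=G'(u/m)\,\frac{v-u}N+o(1)\quad\text{uniformly for }|u-v|\le KN. \tag{3}$$
Also $|\beta_u-\beta_v|/h\ge c|u-v|/N-o(1)$ uniformly for all $u,v$. Here and below, $c$ denotes positive constants that depend only on $k$ and $\rho$.

## 3. Optimal designs for many alternatives

We first introduce the limit problem. For an even law $q$ on $\mathbb R$ with characteristic function $\hat q$, let
$$H(q)=\frac1{2\pi}\int_{\mathbb R}\omega(\hat q(\theta))\,d\theta,\qquad V(q)=\int z^2\,q(dz),\qquad \mathcal E(q)=H(q)+\tfrac12V(q).$$

**Definition 3.** The *difference law* of an exchangeable random vector $(Z_1,\dots,Z_k)$ is the law of $Z_2-Z_1$. Let $\mathcal Q_k$ be the set of all such laws, and let $e_k=\inf_{\mathcal Q_k}\mathcal E$. A *smooth tuple* is the sum of a bounded exchangeable vector and an independent vector whose coordinates are independent with a common smooth, compactly supported density.

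**Proposition 4.** *The functional $\mathcal E$ has a unique minimizer $q_k$ in $\mathcal Q_k$. It has a square integrable density, and $V(q_k)=\frac23e_k$. Moreover $e_2\le e_3\le\dots<1.14$, and $e_k$ is also the infimum over the difference laws of smooth tuples.*

We write $q^s(z)=q_k(z/\ell(s))/\ell(s)$ for the rescaled density. To compare a design with it, we turn the concurrences into a probability density on $[0,1]\times\mathbb R$:
$$g_m(s,z)=mN\lambda_{uv},\qquad u=\lceil sm\rceil,\quad v=u+\lfloor zN\rfloor .$$
The value is zero unless $v\in[m]\setminus\{u\}$.

**Theorem 5.** *Fix $k\ge2$ and let Assumption 2 hold.*

(i) *Locally $D$-optimal designs $\xi^*_m$ satisfy*
$$\mathcal D(\xi_m^*)=(e_k+o(1))\Big(\frac mk\Big)^{1/3}\int\rho(\beta)^{1/3}\,d\beta .$$

(ii) *All designs $\xi_m$ with $\mathcal D(\xi_m)=\mathcal D(\xi_m^*)+o(m^{1/3})$, and in particular all $D$-optimal designs, satisfy*
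$$\int_0^1\!\!\int_{\mathbb R}(1+z^2)\,|g_m(s,z)-q^s(z)|\,dz\,ds\longrightarrow0 .$$

Part (ii) does not by itself control variances, because a single weak link in the design can dominate the inverse of the information matrix. The next theorem shows that optimal designs have no such links.

**Theorem 6.** *Fix $k\ge2$ and let Assumption 2 hold. For a contrast $a$, put $\Psi_a(s)=\sum_{u\le sm}a_u$. Then locally $D$-optimal designs satisfy*
$$m^{-2/3}\,a^TM(\xi_m^*)^+a=\frac{3k}{(k-1)e_k}\int_0^1\frac{\Psi_a(s)^2}{\ell(s)^2}\,ds+o(1),$$
*uniformly over all contrasts with $m|a|^2\le1$.*

The integral is the variance of $\sum_ua_uX(u/m)$, where $X$ is a Brownian motion whose variance grows at rate $\ell(s)^{-2}$.

## 4. Choice sets of size at most eight

Put $r=6^{1/3}$ and
$$q_*(z)=\frac2{3r}\Big(1-\frac{|z|^3}{r^3}\Big)_+ .$$

**Theorem 7.** *For $2\le k\le8$ we have $q_k=q_*$ and $e_k=6^{2/3}/3$. For $k\ge9$ we have $e_k>6^{2/3}/3$, and $q_k$ is not a rescaling of $q_*$.*

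By (3), Theorems 5 and 7 together give (1). The proof shows that $q_*$ minimizes $\mathcal E$ among all even laws, and then decides for which $k$ it belongs to $\mathcal Q_k$.

For $k=8$ we construct the required tuple from the configurations in Table 1. We choose a row with probability proportional to its weight and move each of its eight points by an amount in $[0,1]$. The eight amounts are slightly dependent, in a way that makes the difference law exactly cubic.

| weight | positions | $d_0$ | $d_1$ | $d_2$ | $d_3$ | $d_4$ | $d_5$ | $d_6$ | $d_7$ |
|---:|:--|--:|--:|--:|--:|--:|--:|--:|--:|
| 230 | 0 1 1 3 4 5 6 7 | 1 | 6 | 5 | 5 | 4 | 3 | 3 | 1 |
| 414 | 0 1 1 2 5 5 5 7 | 4 | 4 | 4 | 3 | 6 | 4 | 2 | 1 |
| 427 | 0 1 1 4 4 4 6 7 | 4 | 3 | 3 | 9 | 3 | 2 | 3 | 1 |
| 732 | 0 1 1 3 5 5 6 7 | 2 | 5 | 6 | 2 | 5 | 4 | 3 | 1 |
| 510 | 0 0 1 2 4 5 5 7 | 2 | 5 | 5 | 4 | 4 | 5 | 1 | 2 |
| 482 | 0 0 1 3 5 5 6 7 | 2 | 5 | 5 | 3 | 3 | 5 | 3 | 2 |
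| 731 | 0 0 1 4 4 5 6 7 | 2 | 6 | 3 | 4 | 5 | 3 | 3 | 2 |
| 1082 | 0 0 1 3 3 5 6 7 | 2 | 4 | 5 | 6 | 3 | 3 | 3 | 2 |
| 4608 | weighted sum | 10668 | 21651 | 21042 | 20601 | 18732 | 16527 | 12390 | 7413 |

**Table 1.** Eight configurations of eight points. The entry $d_j$ counts the unordered pairs at distance $j$.

## 5. Algorithms

The following procedure turns a tuple into a design. It reflects choice sets at the ends of each block of alternatives, so that all alternatives are used about equally often.

**Algorithm 1.**

**Input:** The ordered log-utilities, a smooth tuple $Z$, and a partition of $[0,1]$ into intervals $I$, each with a value $\ell_I$ taken by $\ell$ on $I$.

**Computation:** For each $I$, relabel the block $\{u:u/m\in I\}$ as $1,\dots,n$. Let $\varphi\colon\mathbb Z\to[n]$ be the $2n$-periodic map with $\varphi(u)=\varphi(1-u)=u$ for $u\in[n]$.

1. Draw $Y$ uniformly from $[0,2n)$, independently of $Z$. Put $v_i=\lceil Y+N\ell_IZ_i\rceil$ and $u_i=\varphi(v_i)$.
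2. Give each choice set $C$ in the block the weight
$$w_C=n\,\mathbb P(\{u_1,\dots,u_k\}=C)\,\Big(\frac1k\sum_{u\in C}\pi_u\Big)^2\prod_{u\in C}\pi_u^{-2/k}.$$

**Output:** The weights of all blocks, plus the complete design with total weight one. Normalizing gives a design.

**Proposition 8.** *Let Assumption 2 hold, let $\varepsilon>0$, and let the difference law $q$ of $Z$ satisfy $\mathcal E(q)\le2$. For every sufficiently fine partition and all large $m$, the Laplacian $L'$ of the unnormalized output satisfies*
$$h\,\mathcal D(L')\le(\mathcal E(q)+\varepsilon)\int_0^1\frac{ds}{\ell(s)},\qquad f^TL'f\ge\frac cN\sum(f_u-f_v)^2\quad(f\in\mathbb R^m).$$
*The sum is over the pairs in a common block with $|u-v|\le4N$. The constant $c$ does not depend on $Z$, $\varepsilon$ or the partition.*

For $k\le8$ we can use $k$ coordinates of the tuple from Section 4, slightly smoothed. A simpler choice works for all $k$. By Appendix A, independent uniform variables on $[0,2]$ have $\mathcal E<1.14$. After slight smoothing, they give a deficit within four percent of the optimum for fine partitions and large $m$.

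## 6. Applications

Röttger et al. (2022) examine the support size of optimal designs and the efficiency of the complete design by simulation. For large $m$ our results give the following. The $E$-efficiency of a design is the second smallest eigenvalue of its information matrix, divided by the best possible value.

**Corollary 9.** *Fix $k\ge2$ and let Assumption 2 hold. For large $m$:*

(i) *Every $D$-optimal design uses at least $c\,m^{5/3}$ choice sets. For $k\le8$ it uses at least*
$$(1-o(1))\,\frac{2(6k)^{1/3}}{k(k-1)}\,m^{5/3}\int\rho^{5/3}.$$

(ii) *The $D$-efficiency of the complete design is at most $1-c$.*

(iii) *The $E$-efficiency of every $D$-optimal design has exact order $m^{-2/3}$, while that of the complete design is at least $c$.*

*Proof.* Each choice set contributes at most $k(k-1)/(mN)$ to the area of the support of $g_m$. By Theorem 5, the lower limit of this area is at least the area of $\{(s,z):q^s(z)>0\}$. The latter is positive, and for $k\le8$ it equals $2r\int_0^1\ell$. This gives (i).

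All edge weights of the information matrix of the complete design have order $m^{-2}$. Hence $\mathcal T\ge cm$. The $D$-efficiency of $\xi$ is $\exp\big(-(\mathcal D(\xi)-\mathcal D(\xi^*))/(m-1)\big)$, so (ii) follows from Theorem 5.

The same bound on the edge weights shows that the second smallest eigenvalue of the complete design is at least $c/m$. No design exceeds $1/(m-1)$, since $\operatorname{tr}M(\xi)\le1$. By Theorem 6, this eigenvalue has exact order $m^{-5/3}$ for $\xi^*$. ∎

Thus $D$-optimal designs estimate broad contrasts, such as the upper half of the alternatives against the lower half, much less precisely than the complete design. Moving a fraction $\eta$ of the weight to the complete design keeps the $D$-efficiency at least $1-\eta$ and raises the $E$-efficiency to at least $c\eta$.

## Appendix A. Proofs of Lemma 1 and Proposition 4

*Proof of Lemma 1.* Within a choice set, $p_up_v\gamma_{uv}=(p_u-p_v)^2$. Therefore
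$$\sum_{u\ne v}p_up_v\Big(1+\frac{\gamma_{uv}}{2k}\Big)=(1-|p|^2)+\Big(|p|^2-\frac1k\Big)=\frac{k-1}k .$$
Summing over choice sets gives $\sum_Cw_C=\operatorname{tr}L+\mathcal T$, which is linear in $L$. This proves convexity. The formula follows from $\operatorname{tr}'\omega(P)=\operatorname{tr}L-(m-1)-\log\operatorname{Det}L$. ∎

We next record two estimates. Since $\omega(x)\ge x^2/8$ on $[-1,1]$, a law with $H(q)<\infty$ has a density with $\|q\|_2^2\le8H(q)$. Furthermore,
$$1-\hat q(\theta)\ge c\min(1,\theta^2)\qquad\text{whenever }\|q\|_2\le8\text{ and }V(q)\le8 . \tag{4}$$
Indeed, $[-4,4]$ has mass at least $1/2$. Its subset on which $1-\cos\theta z<\eta\min(1,\theta^2)$ has length $O(\sqrt\eta)$, uniformly in $\theta$. For a small absolute constant $\eta$, this subset has mass at most $1/4$ by Cauchy–Schwarz. In particular, (4) applies when $\mathcal E(q)\le2$.

*Proof of Proposition 4.* The sets $\mathcal Q_k$ are convex, invariant under scaling, and decreasing in $k$.

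For independent uniform variables on $[0,2]$ we have $\hat q(\theta)=(\sin\theta/\theta)^2$ and $V=2/3$. Ball (1986) proved that $\frac1\pi\int_{\mathbb R}|\sin\theta/\theta|^p\,d\theta\le\sqrt{2/p}$ for $p\ge2$. With $\omega(x)=\sum_{j\ge2}x^j/j$ this gives
$$e_k\le\frac12\sum_{j\ge2}j^{-3/2}+\frac13<1.14 .$$

Take a minimizing sequence of tuples, translated so that $\min_iZ_i=0$. The bound on $V$ makes it tight. A weak limit is exchangeable, and it is a minimizer by Fatou's lemma. Strict convexity of $\omega$ gives uniqueness of $q_k$. Scaling by $t$ changes the objective to $H/t+t^2V/2$, so $H(q_k)=V(q_k)$. Hence $V(q_k)=\frac23e_k$.

Now condition a minimizing tuple on $\max_iZ_i\le K$. For large $K$ the resulting densities are at most $2q_k$. They converge to $q_k$ in $L^1$ and $L^2$, and their second moments converge. By (4), they satisfy
$$\omega(\hat q(\theta))=O\big(\hat q(\theta)^2+\mathbf 1_{|\theta|\le1}\log(e/|\theta|)\big),$$
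so $H$ converges as well, by generalized dominated convergence. Finally, adding small independent smooth noise multiplies $\hat q$ by a function with values in $[0,1]$. This does not increase $H$, and it changes $V$ arbitrarily little. ∎

## Appendix B. Proof of Theorem 7

### B.1. The unconstrained minimizer

Since $\hat q_*(\theta)=O(\theta^{-2})$ and (4) holds, the formula
$$\Gamma(z)=\frac1{2\pi}\int\frac{\hat q_*(\theta)}{1-\hat q_*(\theta)}\,(1-\cos\theta z)\,d\theta$$
defines an even continuous function. Its integrand is $O\big((1+z^2)/(1+\theta^2)\big)$. Fourier inversion gives $q_**\Gamma-\Gamma=q_*$. As $\omega'(x)=x/(1-x)$, convexity and Fubini's theorem show that every even $q$ with $\mathcal E(q)<\infty$ satisfies
$$\mathcal E(q)-\mathcal E(q_*)\ge\int\Big(\frac{z^2}2-\Gamma(z)\Big)\big(q(z)-q_*(z)\big)\,dz . \tag{5}$$

We now identify $\Gamma$. Let $\alpha(z)=\frac r3(r-z)$ on $[0,r]$ and zero elsewhere, and let $\check\alpha(z)=\alpha(-z)$. Then $\alpha$ is a probability density with mean $r/3$ and second moment $r^2/6$. Direct integration gives
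$$q_*=\alpha+\check\alpha-\check\alpha*\alpha\quad\text{almost everywhere}.$$

Put $\phi(z)=\frac r3(z-r)_+$. Let $W$ be the even function that equals $\sum_{j\ge0}\alpha^{*j}*\phi$ on $[0,\infty)$. It is continuous and nonnegative, and it vanishes on $[-r,r]$. It grows polynomially, because the renewal function of $\alpha$ grows linearly. On $[0,\infty)$ we have $W-\alpha*W=\phi$. Hence $\Gamma_0(z)=z^2/2-W(z)$ satisfies
$$(\Gamma_0-\alpha*\Gamma_0)(z)=\frac{rz}3-\frac{r^2}{12}-\phi(z)=\frac{r^2}4-\alpha(z),\qquad z>0 .$$

Apply the map $F\mapsto F-\check\alpha*F$, which at $z>0$ uses only values on $(0,\infty)$. We obtain $\Gamma_0-q_**\Gamma_0=-q_*$ on $(0,\infty)$, and by symmetry and continuity on $\mathbb R$.

So $F=\Gamma-\Gamma_0$ is even, has polynomial growth, and satisfies $q_**F=F$. Its Fourier transform is supported at zero, so $F$ is a polynomial. Since $V(q_*)>0$, its degree is less than two. Evenness and $F(0)=0$ now force $F=0$.

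The right side of (5) therefore equals $\int Wq\ge0$. Thus $q_*$ minimizes $\mathcal E$ among all even laws, uniquely by strict convexity. The scaling argument of Appendix A gives $\mathcal E(q_*)=\frac32V(q_*)=r^2/3$.

### B.2. Nine or more alternatives per set

Every $q\in\mathcal Q_k$ satisfies
$$0\le\mathbb E\Big|\sum_je^{i\theta Z_j}\Big|^2=k+k(k-1)\hat q(\theta).$$
For $k\ge9$ this implies $\hat q\ge-1/8$. On the other hand,
$$\hat q_*(\theta/r)=-\frac{4\cos\theta}{\theta^2}+\frac{8\sin\theta}{\theta^3}-\frac{8(1-\cos\theta)}{\theta^4}.$$
At $\theta=7\pi/4<5.5$, this is less than $-2\sqrt2/5.5^2-4\sqrt2/5.5^3<-0.127$. Hence no rescaling of $q_*$ lies in $\mathcal Q_k$. Since $e_k$ is attained, $e_k>r^2/3$.

### B.3. Eight alternatives per set

It remains to show that $q_*\in\mathcal Q_8$. For $0\le j\le8$, put
$$t_j=512-j^3+\frac{j-8(-1)^j}2,\qquad
(\sigma_j,\tau_j)=\begin{cases}\big(\frac{8-j}4,\frac{8-j}4\big),&j\text{ even},\\[2pt] \big(-\frac{j+16}4,-\frac j4\big),&j\text{ odd}.\end{cases}$$
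Thus
$$(t_0,\dots,t_7)=(508,\ 515.5,\ 501,\ 490.5,\ 446,\ 393.5,\ 295,\ 176.5),$$
and the last row of Table 1 is $(21t_0,42t_1,\dots,42t_7)$.

Choose a row of the table with probability proportional to its weight, and list its positions in uniformly random order as $b_1,\dots,b_8$. Since $42/(56\cdot4608)=1/6144$,
$$\mathbb P(b_2-b_1=j)=t_{|j|}/6144,\qquad |j|\le7 . \tag{6}$$

For $0\le j\le7$ and $x,y\in[0,1]$, define
$$\psi_j(x,y)=\frac1{t_j}\Big[3\sigma_j(2x-1)(2y-1)+\tau_j\big(1-6|x-y|+6|x-y|^2\big)\Big].$$
This function is symmetric and integrates to zero in each variable. Given $b$, let $U\in[0,1]^8$ have the density
$$1+\sum_{i<l}\psi_{|b_i-b_l|}(U_i,U_l). \tag{7}$$

We check that (7) is positive. We have $|\psi_j|\le(3|\sigma_j|+|\tau_j|)/t_j$. This bound is below $0.016$ for even $j$, below $0.031$ for $j=1,3$, below $0.044$ for $j=5$, and below $0.108$ for $j=7$. Every row has $d_7\le2$ and $d_5\le5$, and at most $16$ of its $28$ distances are odd. The sum in (7) is thus at most
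$$2(0.108)+5(0.044)+9(0.031)+12(0.016)<1$$
in absolute value.

The vector $b+U$ is exchangeable. Given $b$ with $|b_2-b_1|=j$, the pair $(U_1,U_2)$ has density $1+\psi_j$. For $0\le x\le1$,
$$3\int_0^{1-x}(2y-1)(2y+2x-1)\,dy=(1-x)(1-2x-2x^2).$$
So $U_2-U_1$ has conditional density $(1-|x|)F_j(|x|)/t_j$ on $[-1,1]$, where
$$\begin{aligned}F_j(x)&=t_j+\sigma_j(1-2x-2x^2)+\tau_j(1-6x+6x^2)\\&=512-j^3+\big(2j-4-12(-1)^j\big)x+(8-j)x^2 .\end{aligned}$$
Note that $F_8=0$.

By (6), for $0\le j\le7$ and $0\le x\le1$, the difference law of $b+U$ has density at $j+x$ equal to $1/6144$ times
$$\begin{aligned}(1-x)F_j(x)+xF_{j+1}(1-x)&=512-(1-x)j^3-x(j+1)^3+x(1-x)(3j+1+x)\\&=512-(j+x)^3 .\end{aligned}$$
Hence $Z=\frac r8(b+U)$ has difference law $q_*$. ∎

## Appendix C. Proof of Proposition 8

Fix a block, of size $n\sim|I|m$. Constants in $O(\cdot)$ may depend on $Z$ and on the partition.

**Step 1: the unweighted kernel.** Put $P^0_{uv}=n\,\mathbb P(u_1=u,u_2=v)$ and $L^0=I-P^0$. The residue of $v_1$ modulo $2n$ is uniform and independent of $Z$ and the differences $v_i-v_1$. The difference $v_2-v_1$ has the even law
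$$\nu_d=\mathbb E\big(1-|N\ell_I(Z_2-Z_1)-d|\big)_+,\qquad d\in\mathbb Z.$$
So $P^0_{uv}=\sum_{d:\varphi(u+d)=v}\nu_d$. This is a symmetric stochastic matrix with entries $O(1/N)$, which vanish unless $|u-v|=O(N)$.

Its eigenvectors are $\cos(\pi j(u-\frac12)/n)$ for $0\le j<n$, with eigenvalues $\hat\nu(\pi j/n)$. Poisson summation gives
$$\hat\nu(\vartheta)=\sum_{l\in\mathbb Z}\hat q\big(N\ell_I(\vartheta+2\pi l)\big)\Big(\frac{\sin(\vartheta/2)}{\vartheta/2+\pi l}\Big)^2, \tag{8}$$
and the squared factors sum to one. By Jensen's inequality,
$$\operatorname{tr}'\omega(P^0)\le\sum_{j\ge1}\omega\big(\hat q(\pi jN\ell_I/n)\big)=\frac n{N\ell_I}\big(H(q)+o(1)\big). \tag{9}$$
The Riemann sum converges because $\hat q$ decreases rapidly and, by (4), the singularity at zero is logarithmic.

By (4) and (8), $1-\hat\nu(\vartheta)\ge c\min(1,N^2\vartheta^2)$ on $[0,\pi]$. Replace $\nu$ by the uniform law on $\{-4N,\dots,4N\}$. The resulting Laplacian has the same eigenvectors, and its eigenvalues are at most $8\min(1,N^2\vartheta^2)$. Its weights are at least $1/(8N+1)$ for $|u-v|\le4N$. Therefore
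$$f^TL^0f\ge\frac cN\sum_{|u-v|\le4N}(f_u-f_v)^2 . \tag{10}$$

**Step 2: the choice probabilities.** Let $L^1=I-P^1$ be the Laplacian of the weights that Algorithm 1 assigns to the block. Put $\eta=\beta_{u_1}+\beta_{u_2}-\frac2k\sum_i\beta_{u_i}$, which is $O(h)$. By exchangeability, for $u\ne v$,
$$P^1_{uv}=n\,\mathbb E\big[e^\eta;\ u_1=u,\ u_2=v,\ \text{all }u_i\text{ distinct}\big].$$
Condition on everything except the smooth noise in $Z_j$. Then $u_j$ takes any given value with probability $O(1/N)$. When $u_1\ne u_2$, every coincidence involves an index $j\ge3$. It follows that
$$P^1_{uv}=(1+O(h))P^0_{uv},\qquad u\ne v. \tag{11}$$
With (10), this proves the second claim of the proposition.

Let $E=L^1-L^0$. Its diagonal entries are $E_{uu}=\mathbb E[\eta\mid u_1=u]+O(h^2)=O(h)$. For all but $O(N)$ values of $u$, the tuple cannot reach an end of the block. For these $u$, (3) and $\mathbb E(Z_i-Z_1)=0$ give $E_{uu}=o(h)$ uniformly. Together with (11), this yields $\|E\|_F^2=o(mh^2)=o(1/h)$ for the Frobenius norm.

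On $\mathbf1^\perp$, put $X=(L^0)^{-1/2}E(L^0)^{-1/2}$. By (11), its operator norm is $O(h)$. Since $\|P^0\|_F^2=O(1/h)$, only $O(1/h)$ eigenvalues of $P^0$ exceed $1/2$. In an eigenbasis, the corresponding rows and columns contribute $O(h)$ to $\|X\|_F^2$. The remaining entries contribute at most $4\|E\|_F^2$. Hence $\|X\|_F^2=o(1/h)$, and
$$\operatorname{tr}'\omega(P^1)-\operatorname{tr}'\omega(P^0)=\operatorname{tr}E-\log\det(I+X)\le-\operatorname{tr}'(P^0X)+\|X\|_F^2=o(1/h). \tag{12}$$

The map $\varphi$ does not increase distances. So (3) and (11) give
$$\frac h{2k}\sum_{u\ne v}P^1_{uv}\gamma_{uv}\le\frac{|I|\,\ell_I^2\,V(q)}{2\inf_I\ell^3}+o(1). \tag{13}$$

**Step 3: joining the blocks.** The complete design adds one to the total weight, and its Laplacian is at least $c/m$ on $\mathbf1^\perp$. The number of blocks is fixed. Thus $\mathcal D(L')$ exceeds the sum of the deficits of the blocks by at most $O(\log m)$. By (9), (12) and (13),
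$$\limsup h\,\mathcal D(L')\le\sum_I|I|\Big(\frac{H(q)}{\ell_I}+\frac{\ell_I^2V(q)}{2\inf_I\ell^3}\Big).$$
The right side tends to $\mathcal E(q)\int_0^1ds/\ell$ as the mesh tends to zero. ∎

## Appendix D. Proof of Theorem 5

Put $\Lambda=e_k\int_0^1ds/\ell(s)=e_kk^{-1/3}\int\rho^{1/3}$. Propositions 4 and 8 give $\limsup h\mathcal D(\xi_m^*)\le\Lambda$.

Now let $\xi_m$ be any designs with $\mathcal D(\xi_m)=O(1/h)$, and write $L=L(\xi_m)$. We show that $\liminf h\mathcal D(\xi_m)\ge\Lambda$, and that the convergence in (ii) holds when $h\mathcal D(\xi_m)\to\Lambda$. For both claims we may pass to subsequences, so assume that $h\mathcal D(\xi_m)$ converges.

We use Peierls' inequality. It states that $\operatorname{tr}F(B)\ge\sum_iF(x_i^*Bx_i)$ for a convex function $F$, a Hermitian matrix $B$ and an orthonormal basis $(x_i)$.

**Step 1: degrees.** For $0<t<1$ we have $\omega(tx)\le\omega(x)$. Hence
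$$\operatorname{tr}\omega(tP)\le\operatorname{tr}'\omega(P)+\omega(t). \tag{14}$$
Taking $t=1/2$ and the coordinate basis gives $\sum_u\min(P_{uu}^2,|P_{uu}|)=O(1/h)$. So $\sum_u|L_{uu}-1|=o(m)$, and the indices with $|P_{uu}|>1/2$ have total degree $O(1/h)$.

Let $P^\flat$ arise from $P$ by replacing the rows and columns of these indices by zero. The remaining principal submatrix of $L$ is diagonally dominant, with diagonal entries at most $3/2$. Thus the spectrum of $P^\flat$ lies in $[-2,1]$.

**Step 2: the limit of the choice sets.** For $u\ne v$,
$$\frac{P_{uv}}{m-1}=\frac1{k(k-1)}\sum_{C\ni u,v}w_C\,k^2p_up_v .$$
Let $\Delta_C$ be the range of $\beta$ on $C$. The factor $k^2p_up_v$ lies between two positive constants and equals $1+O(\Delta_C)$. Since $\gamma_{uv}\ge(\beta_u-\beta_v)^2$ and $\mathcal T=O(mh^2)$, we have $\sum_Cw_C\Delta_C^2=O(h^2)$. Consequently
$$\sum_{u\ne v}\Big|\frac{P_{uv}}m-\lambda_{uv}\Big|=O(h),\qquad \sum_Cw_C(\max C-\min C)^2=O(N^2). \tag{15}$$

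Draw $C$ from $\xi_m$ and list it in random order as $u_1,\dots,u_k$. By (15), the vectors
$$\Big(\frac{\min C}m,\ \frac{u_1-\min C}N,\dots,\frac{u_k-\min C}N\Big)$$
are tight. Along a subsequence they converge in law to some $(S,Z)$, and $Z$ is exchangeable given $S$. By Step 1 and (15), $S$ is uniform on $[0,1]$.

Let $\nu_s\in\mathcal Q_k$ be the conditional difference law given $S=s$. Then $g_m\,ds\,dz$ converges weakly to $ds\,\nu_s(dz)$. Define $g_m^\flat$ like $g_m$, with $P^\flat_{uv}/m$ in place of $\lambda_{uv}$ and with the diagonal included. Step 1 and (15) show that
$$\|g_m^\flat-g_m\|_1\to0,\qquad\text{while}\qquad\|g_m^\flat\|_2^2=h\|P^\flat\|_F^2 .$$

**Step 3: the lower bound.** The function $\chi(x)=\omega(x)-x^2/18$ is convex and nonnegative on $[-2,1)$. Peierls' inequality gives $\operatorname{tr}\omega(tP)\ge\operatorname{tr}\omega(tP^\flat)$. By Lemma 1 and (14),
$$h\mathcal D(\xi_m)\ge h\operatorname{tr}\chi(tP^\flat)+\frac{t^2}{18}\|g_m^\flat\|_2^2+h\mathcal T-h\,\omega(t). \tag{16}$$

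We may assume that $\|g_m^\flat\|_2^2$ and $h\mathcal T$ converge. Since $g_m^\flat$ is bounded in $L^2$, the laws $\nu_s$ have densities, and $g_m^\flat$ converges to $\nu_s(z)$ weakly in $L^2$. Lower semicontinuity and (3) give
$$\lim\|g_m^\flat\|_2^2\ge\int_0^1\|\nu_s\|_2^2\,ds,\qquad \lim h\mathcal T\ge\int_0^1\frac{V(\nu_s)}{2\ell(s)^3}\,ds . \tag{17}$$

For the first term of (16), split $[0,1]$ into equal dyadic intervals $I$, with corresponding index blocks $B_I$. Put
$$\zeta_I(\vartheta)=\frac1{|B_I|}\sum_{u,v\in B_I}P^\flat_{uv}\,e^{i\vartheta(v-u)}.$$
In each block, the exponentials with frequencies $\vartheta+2\pi j/|B_I|$ form an orthogonal basis. We apply Peierls' inequality to these bases and average over $\vartheta$. This gives
$$h\operatorname{tr}\chi(tP^\flat)\ge\sum_I\frac{|B_I|}m\cdot\frac1{2\pi}\int_{-\pi N}^{\pi N}\chi\big(t\zeta_I(\theta/N)\big)\,d\theta .$$

By Step 2, $\zeta_I(\theta/N)\to|I|^{-1}\int_I\hat\nu_s(\theta)\,ds$ for every $\theta$. First let $m\to\infty$, then refine the partition, and finally let $t\uparrow1$. Fatou's lemma, Lebesgue's differentiation theorem and monotone convergence bound the first term of (16) from below, in this limit, by
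$$\int_0^1\frac1{2\pi}\int_{\mathbb R}\chi(\hat\nu_s(\theta))\,d\theta\,ds.$$
With (17) and Plancherel's theorem, we conclude that
$$\lim h\mathcal D(\xi_m)\ge\int_0^1\Big(H(\nu_s)+\frac{V(\nu_s)}{2\ell(s)^3}\Big)ds\ge\Lambda . \tag{18}$$
The last step holds because the integrand is $\mathcal E(\tilde\nu_s)/\ell(s)$, where $\tilde\nu_s\in\mathcal Q_k$ is the image of $\nu_s$ under $z\mapsto z/\ell(s)$. This proves (i).

**Step 4: equality.** Suppose that $h\mathcal D(\xi_m)\to\Lambda$. Then equality holds in (17) and (18). Uniqueness in Proposition 4 gives $\nu_s=q^s$ for almost every $s$.

Weak convergence together with convergence of norms shows that $g_m^\flat\to q^s(z)$ strongly in $L^2$. By tightness, $g_m\to q^s(z)$ in $L^1$.

Equality in the second part of (17) shows that the contribution of the pairs with $|u-v|>KN$ to $h\mathcal T$ vanishes when first $m\to\infty$ and then $K\to\infty$. For these pairs, $\gamma_{uv}\ge c(u-v)^2/m^2$. So the second moments are uniformly integrable, and (ii) follows. ∎

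By (15), and since $P_{uv}/m$ and $\lambda_{uv}$ are comparable, (ii) also holds with $P_{uv}/m$ in place of $\lambda_{uv}$. We use this version below.

## Appendix E. Proof of Theorem 6

Let $L=L(\xi_m^*)$ and $\Sigma=L^+$. Put
$$\kappa(s)=\tfrac12V(q^s)=\tfrac13e_k\,\ell(s)^2.$$
The theorem is equivalent to
$$a^T\Sigma a=h\int_0^1\frac{\Psi_a^2}\kappa\,ds+o(h),$$
uniformly over contrasts with $m|a|^2\le1$.

Split $[m]$ into consecutive cells $B_1,\dots,B_J$ of size $N$, allowing the last to have size between $N$ and $2N$. Thus $J\sim1/h$. Let $s_j=\min B_j/m$, and let $\mu_j$ be the uniform probability vector on $B_j$. Let $\Pi_j$ be the orthogonal projection onto the contrasts supported on $B_j\cup B_{j+1}$, with $B_{J+1}=\emptyset$. Put $\tau_j=\|\Pi_j\Sigma\Pi_j\|$. By Cauchy–Schwarz,
$$f^T\Pi_jf\le\tau_j\,f^TLf\qquad\text{for all }f. \tag{19}$$

**Step 1: there are no weak links.** We claim that there is a constant $\bar\tau$ with
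$$\sum_j(\tau_j-\bar\tau)_+=o(1/h). \tag{20}$$

Fix $\varepsilon>0$. Apply Proposition 8 to a nearly optimal smooth tuple and to two fine partitions with no common interior endpoint. Let $L'$ be the average of the two Laplacians. By convexity and Theorem 5, we can arrange that for large $m$
$$\mathcal D(L')-\mathcal D(L)\le\varepsilon/h,\qquad L'\succeq c\sum_j\Pi_j,$$
where $c$ does not depend on $\varepsilon$.

By (2), $\operatorname{tr}(L'\Sigma)$ is at most the total weight of $L'$. So the eigenvalues $x_i$ of $L'^{1/2}\Sigma L'^{1/2}$ on $\mathbf1^\perp$ satisfy
$$\sum_i(x_i-1-\log x_i)\le\mathcal D(L')-\mathcal D(L)\le\varepsilon/h .$$
Since $(x-2)_+\le2(x-1-\log x)$, there is a matrix $\Xi\succeq0$ with $\Sigma\preceq2L'^++\Xi$ and $\operatorname{tr}(L'\Xi)\le2\varepsilon/h$. Hence
$$\tau_j\le\frac2c+\operatorname{tr}(\Pi_j\Xi),\qquad\sum_j\operatorname{tr}(\Pi_j\Xi)\le\frac{2\varepsilon}{ch}.$$
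As $\varepsilon$ is arbitrary, (20) holds with $\bar\tau=2/c$.

Steps 2 to 4 show that, uniformly in $i<j$,
$$R_{ij}:=(\mu_j-\mu_i)^T\Sigma(\mu_j-\mu_i)=h\int_{s_i}^{s_j}\frac{ds}{\kappa(s)}+o(h). \tag{21}$$

**Step 2: the lower bound in (21).** Let $F$ be a primitive of $\mathbf1_{[s_i,s_j]}/\kappa$, and put $f_u=F(u/m)$. These functions are uniformly Lipschitz. Theorem 5(ii) gives, uniformly in $i$ and $j$,
$$h\,f^TLf=\int_0^1\kappa F'^2\,ds+o(1)=\int_{s_i}^{s_j}\frac{ds}\kappa+o(1).$$
The bound follows from $R_{ij}\ge2h(\mu_j-\mu_i)^Tf-h^2f^TLf$.

**Step 3: medians.** A median of $f$ on a cell is a number such that at least half of the values are at most it and at least half are at least it. Let $\varrho(i,j)$ be the least constant with
$$(y_j-y_i)^2\le\varrho(i,j)\,f^TLf$$
for all $f$ and all medians $y_i,y_j$ of $f$ on $B_i,B_j$. Then
$$\varrho(i,l)\le\varrho(i,j)+\varrho(j,l). \tag{22}$$

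To see this, assume $y_i<y_l$, and let $y$ be the point of $[y_i,y_l]$ nearest to $y_j$. Truncate $f$ to $[y_i,y]$ and to $[y,y_l]$, obtaining $f'$ and $f''$. Then $f'$ has medians $y_i,y$ on $B_i,B_j$, and $f''$ has medians $y,y_l$ on $B_j,B_l$. Since the edge weights are nonnegative,
$$f'^TLf'+f''^TLf''\le f^TLf.$$
Cauchy–Schwarz now gives (22).

We also have $f^T\Pi_jf\ge\frac N4(y_{j+1}-y_j)^2$. Moreover, a median differs from the mean by at most the standard deviation. So (19) and (20) imply
$$\varrho(j,j+1)\le\frac{4\tau_j}N,\qquad \sqrt{R_{ij}}\le\sqrt{\varrho(i,j)}+o(\sqrt h). \tag{23}$$

**Step 4: the upper bound in (21).** Fix $0<\varepsilon<1$ and integers $K$ and $T$, to be chosen below. Divide the cells into consecutive stretches of $T$ cells. For the stretch starting at $B_j$, put $u_0=\min B_j$, $u_1=u_0+TN$ and
$$\bar q_d=\int_{d/N}^{(d+1)/N}q^{s_j}(z)\,dz.$$
Call the stretch *regular* if $j+T+K<J$, if $\tau_l\le2\bar\tau$ for $j\le l\le j+T+K$, and if
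$$\sum_{u_0\le u<u_1}\ \sum_{1\le d\le KN}|P_{u,u+d}-\bar q_d|\le\frac N{T^2}.$$
The map $s\mapsto q^s$ is continuous into $L^1$. So Theorem 5(ii) and (20) show that only $o(J)$ stretches are irregular.

We claim that, if $K$ and then $T$ are large enough, every regular stretch satisfies
$$\varrho(j,j+T)\le\frac T{(1-\varepsilon)N\kappa(s_j)} \tag{24}$$
for large $m$. After truncation and an affine change, it suffices to consider $0\le f\le1$ with medians $0$ on $B_j$ and $1$ on $B_{j+T}$. We may assume $f^TLf\le N\kappa(s_j)/T$, since otherwise the required inequality holds.

By (19), $f^T\Pi_lf=O(N/T)$ for $j\le l\le j+T+K$. So the means of $f$ on adjacent cells differ by $O(T^{-1/2})$, as do the mean and a median on one cell. Hence there is a constant $A_K$, independent of $T$, with
$$\sum_{u_0\le u<u_0+KN}f_u+\sum_{u_1\le u<u_1+KN}(1-f_u)\le\frac{A_KN}{\sqrt T}.$$
For $1\le d\le KN$, telescoping gives
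$$\sum_{u_0\le u<u_1}(f_{u+d}-f_u)\ge d-\frac{A_KN}{\sqrt T}.$$
By Cauchy–Schwarz, regularity and $0\le f\le1$,
$$\begin{aligned}f^TLf&\ge\sum_{d=1}^{KN}\bar q_d\,\frac{(d-A_KN/\sqrt T)_+^2}{TN}-\frac N{T^2}\\&=\frac NT\Big(\int_0^K\big(z-A_K/\sqrt T\big)_+^2\,q^{s_j}(z)\,dz-\frac1T+o(1)\Big).\end{aligned}$$
Since $\int_0^\infty z^2q^s(z)\,dz=\kappa(s)$, this proves (24).

Now apply (22) along the cells from $i$ to $j$. Use (24) on the complete regular stretches and the first bound in (23) elsewhere. The latter concerns $o(J)$ cells, which by (20) contribute $o(J/N)=o(h)$. Thus
$$\varrho(i,j)\le\frac h{1-\varepsilon}\int_{s_i}^{s_j}\frac{ds}\kappa+o(h).$$
As $\varepsilon$ is arbitrary, the second bound in (23) completes the proof of (21).

**Step 5: general contrasts.** Put $\bar a_j=\sum_{u\in B_j}a_u$, $\bar a=\sum_j\bar a_j\mu_j$ and $a'=a-\bar a$. The restriction of $a'$ to each cell is a contrast. The triangle inequality, Cauchy–Schwarz and (20) give
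$$a'^T\Sigma a'\le|a|^2\sum_j\tau_j=O\Big(\frac1{mh}\Big)=O(h^2).$$
We have $\sum_j\bar a_j=0$ and $\sum_j|\bar a_j|\le1$. So (21) yields
$$\bar a^T\Sigma\bar a=-\sum_{i<j}\bar a_i\bar a_jR_{ij}=h\sum_{j<J}\Big(\sum_{i\le j}\bar a_i\Big)^2\int_{s_j}^{s_{j+1}}\frac{ds}\kappa+o(h).$$
On each cell, $\Psi_a$ varies by at most $\sqrt{2N}\,|a|\le\sqrt{2h}$. Hence the right side equals $h\int_0^1\Psi_a^2/\kappa\,ds+o(h)$. The cross term $\bar a^T\Sigma a'$ is $O(h^{3/2})$ by Cauchy–Schwarz, and the theorem follows. ∎
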